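# On complexity of Mehrotra-type algorithms without safeguard or centering for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and Huang multiply the second-order term of Mehrotra's corrector by the square of the predictor step size. We ask what this damped term can do unaided, for $P_*(\kappa)$ linear complementarity problems with a known strictly feasible point.

First, it makes the safeguard unnecessary. If Mehrotra's cubic rule is left unchanged and a potential function chooses between predictor and corrector, then $O((1+\kappa)(\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon}+\Psi^0))$ iterations suffice. Here $\Psi^0$ measures how far the start is from central, and $\kappa$ is not an input. The one-iteration estimate behind this bound fails for every power in $[0,2)$.

Second, the damped term can replace the centering term if its negative part is fed back repeatedly. The resulting algorithm is invariant under row scalings of the matrix $M$. Given only a number $\kappa$ such that $DM$ is a $P_*(\kappa)$ matrix for some unknown positive diagonal $D$, it attains the same bound, with $\Psi^0$ increased by $O(n\log\chi)$, where $\chi$ is the condition number of $D$. On an explicit family it solves $O(n^2)$ linear systems, whereas every feasible polygonal path with nonincreasing gap needs $2^{n-4}$ segments to reach the same accuracy.

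**MSC:** 90C51; 90C33

**Keywords:** Interior point algorithm; $P_*(\kappa)$ linear complementarity problem; Mehrotra-type algorithm; Optimized handicap; Polynomial complexity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge 0. \tag{1}$$

We consider $P_*(\kappa)$ matrices $M$. The least admissible $\kappa$ is called the handicap, and $\kappa=0$ is the monotone case.

Kojima et al. [1] proved that $O((1+\kappa)\sqrt n)$ interior point iterations suffice per bit of accuracy. Liu and Potra [2] obtained this bound in a wide neighborhood without using $\kappa$. Ma, Végh and Vladu [3] recently improved it to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$.

Multiplying $M$ and $q$ by a positive diagonal matrix $D$ gives an equivalent problem, whose handicap can be exponentially smaller. E.-Nagy and Végh [4] solve (1) in time polynomial in the input size and in the optimized handicap, which is the infimum over all $D$. They search for $D$ by the ellipsoid method, with an interior point algorithm as separation oracle.

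Mehrotra's algorithm [5] adds to the predictor a second-order term and a centering term, the latter chosen by a cubic rule. Salahi et al. [6] showed that this rule can force very short steps. With a safeguard that overrides it, they obtained $O(n^2)$ iterations per bit for linear programming, and $O(n)$ after modifying the corrector. Liu et al. [7] treated sufficient LCPs with a different centering rule. In [8] the factor $\sqrt n$ is reached for monotone LCPs by changing the predictor to the Ai–Zhang direction.

Zhou, Zhang and Huang [9] multiply the second-order term by $\alpha_a^2$, where $\alpha_a$ is the predictor step size. They retain a safeguard and a neighborhood, and they cap the step so that the gap decreases. All three devices depend on $\kappa$. Their bound is $O((1+\kappa)^2n)$ iterations per bit, with a constant that depends on the neighborhood, and their proof replaces $\alpha_a$ by a lower bound.

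The square has a property that [9] does not exploit. Whatever the handicap, $|\alpha_a^2\Delta x_i^a\Delta s_i^a|\le x_is_i$, and the term raises the products of the pairs that block the predictor. It therefore resembles a centering term. *Does it make the safeguard superfluous, and can it take over the work of the centering term altogether?* We answer both parts affirmatively, assuming a strictly feasible start and exact arithmetic.

- Algorithm 1 uses the two directions of [9] with the cubic rule and the true $\alpha_a$. It has no safeguard, neighborhood or cap, but it may step along either direction. After an initial centering cost, it needs $O((1+\kappa)\sqrt n)$ iterations per bit (Theorem 4). We know of no earlier published bound of this order for the cubic rule. Two is the least power for which our one-iteration estimate holds (Theorem 7).
- Algorithm 2 has no centering term, which is the only part of the corrector that depends on the row scaling. Given a bound $\kappa$ on the handicap of some $DM$, it needs $O((1+\kappa)\sqrt n)$ linear solves per bit, after an initial cost that is logarithmic in the condition number of $D$ (Theorem 6). It never computes $D$, so the ellipsoid method of [4] is not needed. It can be exponentially faster than any method whose gap never increases along its line segments (Theorem 8).

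Our bounds are linear in the handicap. They do not improve the exponent $1/2$ of [3], which can also be used inside the method of [4] at the price of higher polynomial factors.

Several ingredients are borrowed. The potential is that of Tanabe and of Todd and Ye [10], and it was used for $P_*(\kappa)$ LCPs in [1]. Mehrotra [5] also monitored a potential function. Repeated corrections go back to [11, 12], and searches between predictor and corrector appear in [13]. Mądry [14] raised the weights of obstructing coordinates in a flow algorithm. The affine scaling method of [15] also has no centering term, but its polynomial bound requires a well-centered start.

Section 2 states the algorithms and Sect. 3 analyzes them. Section 4 gives two families of examples, and Sect. 5 lists what remains open.

Products, quotients and maxima of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $z=(x,s)$ and

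$$F_+=\{z\ge0\mid s=Mx+q\},\qquad F_{++}=\{z>0\mid s=Mx+q\}.$$

## 2 Two Mehrotra-type algorithms

Following [1], $M$ is a $P_*(\kappa)$ matrix if

$$\sum_i\max\{-u_i(Mu)_i,0\}\le(1+4\kappa)\sum_i\max\{u_i(Mu)_i,0\}\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

For $z\in F_{++}$ and $r\in\mathbb R^n$, let $\Delta z=(\Delta x,\Delta s)$ solve

$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=xs\,r. \tag{3}$$

Put

$$p=\frac{\Delta x\Delta s}{xs},\qquad \ell=\max\{-p,0\}.$$

The point $z(\alpha)=z+\alpha\Delta z$ satisfies

$$x(\alpha)s(\alpha)=xs\,(e+\alpha r+\alpha^2p), \tag{4}$$

so $\ell$ measures the relative second-order loss in the products.

The predictor $\Delta z^a$ corresponds to $r=-e$, and we denote its vectors by $p^a$ and $\ell^a$. Let

$$\alpha_a=\max\{\alpha\in[0,1]\mid z+\alpha\Delta z^a\ge0\}.$$

Let $g=x^Ts$, and let $g_a$ be the gap at $z+\alpha_a\Delta z^a$. The corrector with damping exponent $\theta$ solves

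$$M\Delta x=\Delta s,\qquad s\Delta x+x\Delta s=\mu e-xs-\alpha_a^\theta\Delta x^a\Delta s^a,\qquad \mu=\Big(\frac{g_a}{g}\Big)^3\frac gn. \tag{5}$$

The usual corrector has $\theta=0$, and that of [9] has $\theta=2$.

For a positive vector $d$, define

$$g_d=\sum_id_ix_is_i,\qquad y=\frac{n\,dxs}{g_d},\qquad \Psi_d=-\sum_i\log y_i,\qquad \Phi_d=\sqrt n\log g_d+\Psi_d .$$

Since $\sum_iy_i=n$, we have

$$\Psi_d=\sum_i(y_i-1-\log y_i), \tag{6}$$

and each term is nonnegative. We omit the subscript when $d=e$, and put $\Psi^0=\Psi(z^0)$. Thus $\Psi^0=0$ on the central path, and $\Psi^0\le n\log(1/\gamma)$ in the neighborhood $N_\infty^-(\gamma)$ of [9].

With a solution of (3) we associate the numbers

$$S=\sum_i\big(1-(1+n^{-1/2})y_i\big)r_i,\qquad Q=\frac12\sum_iy_ir_i^2+2\|r\|^2+\frac32\|\ell\|_1 . \tag{7}$$

The predictor always has $S=\sqrt n$ and $Q=\frac52n+\frac32\|\ell^a\|_1$.

---

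**Algorithm 1** (no safeguard)

**Input:** an exponent $\theta\ge2$; an accuracy $\varepsilon>0$; a point $z^0\in F_{++}$.

**while** $x^Ts>\varepsilon$ **do**

1. (Predictor) Solve (3) with $r=-e$ and compute $\alpha_a$.
2. (Corrector) Solve (5).
3. For each of the two directions, compute $S$ and $Q$ with $d=e$. If $S>0$, form the trial point $z(\alpha)$ with $\alpha=\min\{S/(2Q),(8Q)^{-1/2}\}$.
4. Move to the trial point with the smaller $\Phi$, or to any point of $F_{++}$ where $\Phi$ is smaller still, for instance one found by line search.

**end**

---

The second algorithm does not use $\mu e$. When a direction has a large loss, it stays at the current point and takes the damped second-order term of that direction as the next right-hand side. A counter $h$ decides when to return to the predictor.

---

**Algorithm 2** (no centering term)

**Input:** a number $K\ge1$; an accuracy $\varepsilon>0$; a point $z^0\in F_{++}$. Set $h=0$.

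**while** $x^Ts>\varepsilon$ **do**

1. If $h=0$, set $r=-e$.
2. Solve (3) and compute $\ell$.
3. (Step) If $\|\ell\|_1\le4K\|r\|_1$, move to $z(\alpha)$ with $\alpha=\big(64K\sqrt{\|r\|_1}\big)^{-1}$, and set $h=\max\{h-1,0\}$.
4. (Correction) Otherwise compute $\hat\alpha=\max\{\alpha\in[0,\frac12]\mid z(\alpha)\ge0\}$, and set $r=\hat\alpha^2\ell$ and $h=h+1$.

**end**

---

After a correction, the matrix of (3) is unchanged and the right-hand side is $-\hat\alpha^2\min\{\Delta x\Delta s,0\}$. For the first correction $\hat\alpha=\alpha_a$, as the proof of Lemma 5 shows. This right-hand side is then the damped term of [9], restricted to the indices where $\Delta x_i^a\Delta s_i^a<0$.

Apart from its stopping test, Algorithm 2 uses only $r$, $\Delta x/x$ and $\Delta s/s$. It is therefore invariant under positive row and column scalings.

## 3 Complexity analysis

Throughout this section, $d>0$ is a vector such that $DM$ is a $P_*(\kappa)$ matrix, where $D=\operatorname{diag}(d)$. We assume $(x^0)^Ts^0>\varepsilon$. The first two lemmas are weighted forms of standard estimates; see [1].

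**Lemma 1** *System (3) has a unique solution. It satisfies $p_i\le r_i^2/4$ for all $i$, and*

$$\sum_iy_i\ell_i\le\Big(\kappa+\frac14\Big)\sum_iy_ir_i^2 .$$

*Proof* The numbers $\Delta x_i/x_i$ and $\Delta s_i/s_i$ have sum $r_i$ and product $p_i$, so $p_i\le r_i^2/4$. Moreover $\Delta x_i(DM\Delta x)_i=(g_d/n)y_ip_i$. Hence (2), applied to $DM$, gives the second inequality.

If $r=0$, these estimates give $\ell=0$, while $p=-(\Delta x/x)^2$. Thus $\Delta z=0$, and the square system (3) is nonsingular. □

**Lemma 2** *If $\alpha\ge0$ and $\alpha^2Q\le\frac18$, then $z(\alpha)\in F_{++}$ and*

$$\Phi_d(z(\alpha))-\Phi_d(z)\le-\alpha S+\alpha^2Q .$$

*Proof* The hypothesis gives $\alpha|r_i|\le\frac14$ and $\alpha^2\ell_i\le\frac1{12}$. The $i$th factor in (4) is at least $1+\delta_i$, where $\delta_i=\alpha r_i-\alpha^2\ell_i\ge-\frac13$. The same holds for all smaller step sizes, so $z(\alpha)>0$ by continuity.

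Up to a constant, $\Phi_d=(n+\sqrt n)\log g_d-\sum_i\log x_is_i$. By (4), Lemma 1 and $\log(1+t)\le t$, the first term increases by at most

$$(1+n^{-1/2})\alpha\sum_iy_ir_i+\frac{\alpha^2}{2}\sum_iy_ir_i^2 .$$

Since $-\log(1+\delta)\le-\delta+\delta^2$ for $\delta\ge-\frac12$, the term $-\log x_is_i$ increases by at most

$$-\alpha r_i+\alpha^2\ell_i+2\alpha^2r_i^2+2\alpha^4\ell_i^2\le-\alpha r_i+\alpha^2\Big(2r_i^2+\frac32\ell_i\Big).$$

Summing these bounds gives the claim. □

The next lemma is where the square is used. It shows that whenever the predictor is poor, the corrector is a good centering direction.

**Lemma 3** *Let $M$ be a $P_*(\kappa)$ matrix, $d=e$, $\theta\ge2$ and $z\in F_{++}$. Then the predictor or the corrector satisfies*

$$S>0\qquad\text{and}\qquad\frac{S^2}{Q}\ge\frac1{600(1+\kappa)} .$$

*Proof* Write $K=1+\kappa$ and $a=\alpha_a$. If $\|\ell^a\|_1\le146Kn$, the predictor has $S^2=n$ and $Q\le222Kn$, as required. Assume now that $\|\ell^a\|_1>146Kn$, and put

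$$t=a^2p^a,\qquad A=a\sqrt{Kn},\qquad H=\sum_i\frac{(1-y_i)^2}{y_i}=\sum_i\Big(\frac1{y_i}-1\Big).$$

The products at $z+a\Delta z^a$ are nonnegative. Hence (4) and Lemma 1 give $-1\le t_i\le a^2/4$. In particular, $\ell_i^a\le a^{-2}$.

Let $k$ be the number of indices with $y_i<\frac12$. By Lemma 1, the other indices contribute at most $2Kn$ to $\|\ell^a\|_1$. Thus $k/a^2>144Kn$, that is, $k>144A^2$. We also have $k\le n$ and $k\le2H$. It follows that

$$H\ge\frac12,\qquad A\le\frac{\sqrt n}{12},\qquad A\le\frac{\sqrt H}{8}. \tag{8}$$

We use the norm $\|v\|_y=(\sum_iy_iv_i^2)^{1/2}$. Treating negative and positive $t_i$ separately, we get

$$\|t\|_y^2\le a^2\sum_iy_i\ell_i^a+\frac{na^4}{16}\le\Big(\kappa+\frac5{16}\Big)na^2\le A^2. \tag{9}$$

Let $\rho=g_a/g=1-a+y^Tt/n$, which lies in $[0,1]$, and let $\sigma=\rho^3$. By (9) and the Cauchy–Schwarz inequality, $1-\rho\le a+A/\sqrt n\le2A/\sqrt n$. Therefore

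$$0\le1-\sigma\le\frac{6A}{\sqrt n}\le\frac12. \tag{10}$$

The corrector solves (3) with

$$r=\sigma\Big(\frac ey-e\Big)-(1-\sigma)e-\omega t,\qquad \omega=a^{\theta-2}\le1 .$$

It does not increase the gap to first order, because

$$\frac{y^Tr}{n}=\sigma-1+\omega(1-a-\rho)\le\sigma-\rho\le0 .$$

Using (7)–(10), we obtain

$$S\ge\sum_i(1-y_i)r_i=\sigma H-\omega\sum_i(1-y_i)t_i\ge\frac H2-\sqrt H\,\|t\|_y\ge\frac{3H}8 .$$

The triangle inequality gives $\|r\|_y\le\sqrt H+6A+A\le2\sqrt H$. For every $i$ we have $1/y_i\le H+2\le5H$. Hence $\|r\|^2\le20H^2$, and $\|\ell\|_1\le20KH^2$ by Lemma 1. Consequently,

$$Q\le2H+40H^2+30KH^2\le74KH^2,$$

and $S^2/Q\ge9/(64\cdot74K)\ge1/(600K)$. □

**Theorem 4** *Let $M$ be a $P_*(\kappa)$ matrix, $\theta\ge2$ and $z^0\in F_{++}$. Every iteration of Algorithm 1 reduces $\Phi$ by at least $1/(2400(1+\kappa))$. The algorithm reaches $x^Ts\le\varepsilon$ within*

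$$\Big\lceil2400(1+\kappa)\Big(\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon}+\Psi^0\Big)\Big\rceil$$

*iterations, each with one factorization and two solves.*

*Proof* By Lemma 2, each trial point lies in $F_{++}$ and reduces $\Phi$ by at least

$$\frac{\alpha S}{2}=\min\Big\{\frac{S^2}{4Q},\frac{S}{2\sqrt{8Q}}\Big\}.$$

For the direction given by Lemma 3, this is at least $1/(2400(1+\kappa))$. As long as $x^Ts>\varepsilon$, (6) gives $\Phi>\sqrt n\log\varepsilon$, and the bound follows. □

We turn to Algorithm 2. It cannot evaluate $y$ or $\Phi_d$, since $d$ is unknown. However, Lemma 1 implies that a large loss is carried, on average, by indices with small $y_i$. The corrections therefore locate the products that are too small in the unknown scaling.

**Lemma 5** *Let $K\ge1+\kappa$. All iterates of Algorithm 2 lie in $F_{++}$, and every step reduces $\Phi_d$ by at least $1/(400K)$. Whenever a pass of the loop starts with $h\ge1$,*

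$$0\le r\le2e,\qquad\|r\|_1\ge\frac12,\qquad y^Tr\le2^{-h-1}\|r\|_1. \tag{11}$$

*Proof* We use induction on the passes, and distinguish three cases. In a correction, write $r^+=\hat\alpha^2\ell$.

*A correction with $h=0$.* Here $\|\ell\|_1>4Kn$, so some $\ell_i$ exceeds $4$. By (4), $\hat\alpha<\frac12$, and so $\hat\alpha=\alpha_a$. At $z(\hat\alpha)$ all products are nonnegative and one of them vanishes. Hence $\max_ir_i^+=1-\hat\alpha\in(\frac12,1)$. Lemma 1 gives $y^T\ell\le Kn<\frac14\|\ell\|_1$. Thus $r^+$ satisfies (11) with $h=1$.

*A correction with $h\ge1$.* Nonnegativity of the products at $z(\hat\alpha)$ gives $r_i^+\le1+\hat\alpha r_i\le2$. If $\hat\alpha=\frac12$, then $\|r^+\|_1>K\|r\|_1\ge\frac12$. Otherwise some product vanishes, and for its index $r_i^+=1+\hat\alpha r_i\ge1$. By Lemma 1 and (11),

$$y^T\ell\le K\sum_iy_ir_i^2\le2Ky^Tr\le2^{-h}K\|r\|_1<2^{-h-2}\|\ell\|_1 .$$

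So $r^+$ satisfies (11) with $h+1$ in place of $h$.

*A step.* Let $m=\|r\|_1$. If $h=0$, then $m=n$, $S=\sqrt m$ and $Q\le(\frac52+6K)m$. If $h\ge1$, then $y^Tr\le m/4$, and so

$$S\ge\frac m2\ge\frac{\sqrt m}{3},\qquad Q\le\Big(\frac14+4+6K\Big)m .$$

In both situations $S\ge\sqrt m/3$ and $Q\le11Km$. Hence $\alpha^2Q\le11/(4096K)$, and Lemma 2 gives $z(\alpha)\in F_{++}$ and

$$\Phi_d(z(\alpha))-\Phi_d(z)\le-\frac1{192K}+\frac{11}{4096K}\le-\frac1{400K}.$$

It remains to preserve (11) when $h\ge2$. We have $\alpha\le\sqrt2/64$ and $\alpha^2\|\ell\|_1\le2^{-10}$. By (4) and Lemma 1, each product is multiplied by a factor between $1-2^{-10}$ and $(1+\alpha r_i/2)^2\le1.05$. Thus no $y_i$ more than doubles. Since $r$ is unchanged, (11) holds with $h-1$ in place of $h$. □

**Theorem 6** *Let $z^0\in F_{++}$ and $K\ge1+\kappa$. Suppose that $DM$ is a $P_*(\kappa)$ matrix for some positive diagonal $D=\operatorname{diag}(d)$. Put $\chi=\max_id_i/\min_id_i$ and*

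$$B=\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon}+\Psi^0+2n\log\chi .$$

*Then Algorithm 2 reaches $x^Ts\le\varepsilon$ after $N\le\lceil400KB\rceil$ steps. It uses $N$ factorizations and at most $2N+2B+1$ solves.*

*Proof* Normalize $d$ so that $\min_id_i=1$. Then $g\le g_d\le\chi g$ and $\Psi_d\le\Psi+n\log\chi$. Hence $\Phi_d(z^0)\le\sqrt n\log\varepsilon+B$.

Suppose that $x^Ts>\varepsilon$ after $k$ steps. By Lemma 5,

$$\sqrt n\log\varepsilon+\Psi_d<\Phi_d\le\sqrt n\log\varepsilon+B-\frac k{400K}.$$

Thus $k<400KB$ and $\Psi_d<B$. The first inequality bounds the number of steps.

If $h\ge1$ at such a point, then (11) gives $\min_iy_i\le2^{-h-1}$. By (6), $(h+1)\log2-1\le\Psi_d<B$, and so $h\le2B+1$ throughout the run.

Each correction raises $h$ by one, and each step lowers it by at most one. There are therefore at most $N+2B+1$ corrections. Every pass uses one solve, and the matrix of (3) changes only after a step. □

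The theorem holds for all admissible $D$ simultaneously. For example, the Csizmadia matrix has ones on the diagonal and $-1$ below it. Its handicap is exponential in $n$, but $d_i=4^{-i}$ makes it monotone [4]. So $K=1$ is admissible, and $2n\log\chi=O(n^2)$.

*Remark* A valid $K$ need not be known. The first two properties in (11) do not use the inequality $K\ge1+\kappa$. Together with the test in line 3, they keep every factor in (4) positive along each step, so the iterates stay in $F_{++}$ for every $K\ge1$. Run copies with $K=2^j$, $j=0,1,\dots$, giving copy $j$ a share of the passes proportional to $(j+1)^{-2}$. One copy stops after a total of $O((1+\kappa)(B+1)\log^2(2+\kappa))$ solves.

## 4 Examples

The first family shows that the estimate in Theorem 4 needs $\theta\ge2$, even for monotone problems. This is a statement about one iteration, not a lower bound on the total number of iterations.

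**Theorem 7** *Fix $\theta\in[0,2)$ and let $\eta=n^{-(2-\theta)/(2+\theta)}$. For all large $n$ there are a monotone LCP and a point $z\in F_{++}$ with the following property. Every step $\alpha\ge0$ along the predictor or the corrector (5) that stays in $F_{++}$ reduces $\Phi$ by at most $O(\eta)$.*

*Proof* Implied constants may depend on $\theta$. Define the matrix $G$ by

$$(Gf)_1=\frac1{\sqrt{n-2}}\sum_{i\ge3}f_i,\qquad(Gf)_2=f_1,\qquad(Gf)_i=0\quad(i\ge3).$$

It is nilpotent and satisfies $\|Gf\|\le\|f\|$. Let $M=(I+G)^{-1}(I-G)$. Then $\Delta s=M\Delta x$ is equivalent to $\Delta x-\Delta s=Gf$, where $f=\Delta x+\Delta s$. Thus $4\Delta x^T\Delta s=\|f\|^2-\|Gf\|^2\ge0$, and $M$ is monotone.

Take $x=s$ with $xs=(\eta,\eta^2,1,\dots,1)$, and put $q=s-Mx$. For any $r$ with $r_3=\dots=r_n$, system (3) gives $f=xr$ and

$$4p_1=r_1^2-\frac{(n-2)r_3^2}{\eta},\qquad4p_2=r_2^2-\frac{r_1^2}{\eta},\qquad4p_i=r_3^2\quad(i\ge3). \tag{12}$$

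Along such a direction, the last $n-2$ products all equal $w=(1+\alpha r_3/2)^2$. Up to a constant,

$$\Phi=(\sqrt n+2)\log w+(n+\sqrt n)\log\Big(1+\frac{x_1s_1+x_2s_2}{(n-2)w}\Big)-\log x_1s_1-\log x_2s_2 .$$

The second term is nonnegative, and it is $O(\eta)$ at $\alpha=0$. So if $\alpha|r_3|\le1$, the reduction of $\Phi$ is at most

$$O(\eta)+O(\alpha\sqrt n\,|r_3|)+\alpha(r_1+r_2)+\alpha^2(p_1+p_2). \tag{13}$$

For the predictor, (12) gives $p_1^a=-\Theta(n/\eta)$ and $p_1^a\le p_2^a\le0$. Hence $\alpha<\alpha_a=\Theta(\sqrt{\eta/n})$, and (13) is at most

$$O(\eta)+O(\alpha\sqrt n)-\Omega(\alpha^2n/\eta)\le O(\eta).$$

For the corrector, the choice of $\eta$ gives $\alpha_a^{\theta-2}=\Theta(\eta^{-2})$ and $\alpha_a^\theta=\Theta(1/(n\eta))$. Monotonicity gives $1-\alpha_a\le g_a/g\le1$, so $\mu=1+O(\alpha_a+1/n)$. From $r=\mu e/(xs)-e-\alpha_a^\theta p^a$ we obtain

$$r_1=\Theta(\eta^{-2}),\qquad r_2=O(\eta^{-2}),\qquad r_3=O(1),\qquad\sqrt n\,r_3=O(\eta^{-1}).$$

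By (12), $p_2=-\Theta(\eta^{-5})$ and $p_1\le O(\eta^{-4})$. Positivity of the second product forces $\alpha=O(\eta^{5/2})$. Thus (13) applies, and it is at most

$$O(\eta)+O(\alpha\eta^{-2})-\Omega(\alpha^2\eta^{-5})\le O(\eta).\qquad\square$$

The cap in [9] is there to make the gap decrease. The second family shows that this requirement can be exponentially expensive. The construction uses repeated folding in the manner of Klee and Minty [16], and segments are counted as in [17].

Let $n\ge4$ and $R=4^n$, and consider the equations

$$s_1=x_1,\qquad x_2-s_2=Rx_1,\qquad x_{i+1}-s_{i+1}=2(x_i+s_i)-R\quad(2\le i<n). \tag{14}$$

Solving recursively for $s$ gives $s=Mx+q$, where $M$ is unit lower triangular and all data are integers with $O(n)$ bits. Let $z^0$ be the positive solution of (14) with $x^0s^0=e$, which is also found recursively.

**Theorem 8** *For the LCP (14), started at $z^0$, the following statements hold.*

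(i) *For $\varepsilon\le1$, Algorithm 2 with $K=1$ reaches $x^Ts\le\varepsilon$ with $O(n^2+\sqrt n\log(1/\varepsilon))$ solves.*

(ii) *Let a polygonal path in $F_+$ lead from $z^0$ to a point with $x^Ts\le\frac14$. If $x^Ts\le4^n$ along the whole path, then it has at least $2^{n-4}$ segments. In particular, this holds if the gap is nonincreasing along the path.*

*Proof* (i) Take $d_1=1$, $d_2=4/R^2$ and $d_{i+1}=d_i/4$ for $i\ge2$. Let $\Delta s=M\Delta x$ and $f=\Delta x+\Delta s$. By (14), $\Delta x_1=\Delta s_1$ and

$$d_{i+1}(\Delta x_{i+1}-\Delta s_{i+1})^2=d_if_i^2\qquad(1\le i<n).$$

Hence $4\sum_id_i\Delta x_i\Delta s_i=d_nf_n^2\ge0$, so $DM$ is monotone. Now apply Theorem 6 with $\Psi^0=0$ and $\log\chi=O(n)$.

(ii) Put $\tau_i=(x_i-s_i)/R$ and $T(\tau)=2|\tau|-1$. On the path,

$$0\le x_i+s_i-|x_i-s_i|=2\min\{x_i,s_i\}\le2^{n+1}.$$

By (14), $\tau_2=x_1$ and $|\tau_{i+1}-T(\tau_i)|\le2^{2-n}$ for $2\le i<n$. Since $T$ is $2$-Lipschitz,

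$$|\tau_n-T^{n-2}(x_1)|\le(2^{n-2}-1)\,2^{2-n}<1 .$$

Induction on $k$ gives $T^k(j2^{1-k})=(-1)^j$ for $k\ge2$ and integers $0\le j\le2^{k-1}$. Therefore $\tau_n$ has the sign $(-1)^j$ wherever $x_1=j2^{3-n}$ on the path.

The path starts with $x_1=1$, and it ends with $x_1\le\frac12$ because $x_1^2\le x^Ts$. It thus passes, in order, through points with $j=2^{n-3},2^{n-3}-1,\dots,2^{n-4}$. So $\tau_n$ alternates in sign at least $2^{n-4}$ times. As $\tau_n$ is affine on each segment, at least $2^{n-4}$ segments are needed. □

A triangular LCP can be solved by substitution, so Theorem 8 compares interior point methods only. It also shows that Algorithm 2 must let $x^Ts$ grow beyond $4^n$ on this problem, although $\Phi_d$ decreases at every step.

## 5 Concluding remarks

With the square as damping factor, Mehrotra's two directions and his cubic rule give the bound $O((1+\kappa)\sqrt n)$ per bit without a safeguard. When the damped term is fed back repeatedly, it replaces the centering term, and the bound then holds with the handicap of any row scaling of $M$. Both bounds carry an additive initial cost.

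Three questions remain. We have not shown that steps along the corrector (5) alone give a polynomial bound. We do not know whether Theorem 7 extends to a lower bound on the number of iterations. We also do not know whether the feedback in Algorithm 2 can attain the square-root dependence on the handicap of [3]. The constants were not optimized, and no numerical experiments were made.
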